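# The Computational Cost of Dimension-Free Average Treatment Effect Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Fan, Lv, Sun and Vossler proved that a doubly robust deep network estimator of the average treatment effect (ATE) is asymptotically normal in every fixed dimension, provided that the nuisance functions are compositions of $s$-smooth functions of $p^*<2s$ variables. Their estimator requires a global nonconvex minimization, which exhaustive search carries out in time $\exp(n^{p^*/(2s+p^*)+o(1)})$. We construct an estimator that is asymptotically normal, efficient on the full sample, and computable in time $\exp(n^{p^*/(4s^2)})$ in every dimension. The result covers the whole range $p^*<2s$ for integer $s$, and at least $p^*\le 2s-2$ for other $s$. No smaller exponent works in all dimensions. This lower bound holds for all algorithms under a subexponential hardness hypothesis for local pseudorandom generators, and unconditionally when running time is replaced by the order of a U-statistic. In the same sense, we determine the best dimension-free convergence exponent for every smaller time budget.

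*Running title*: Cost of dimension-free ATE inference

## 1 Introduction

Inference on the ATE from observational data depends on two kinds of nuisance functions, the outcome regressions and the propensity score. If these are only known to have $s$ derivatives in $p$ variables, efficient inference breaks down once $p>4s$ [9, 10]. Hierarchical interaction models avoid this restriction. Their members are compositions of functions of $p^*$ variables, and deep networks estimate them at the rate $n^{-s/(2s+p^*)}$ up to logarithms [2, 3, 4].

Du et al. [1] turned this rate into two central limit theorems with conditions free of $p$. Their Theorem 1 concerns a regression estimator whose training sample is larger than its inference sample by a power $\gamma>1+p^*/(2s)$. Their Theorems 3 and 4 and Corollary 3 concern a doubly robust estimator, which is root-$n$ normal when $p^*<2s$. The same condition results from the general theory in [5, 6], where cross-fitting recovers the half of the sample lost to splitting. The recent black-box methods of [7, 8] improve the product rate when one nuisance function is easier than the other. For equally smooth nuisance functions they still optimize over a class with approximation error $o(n^{-1/4})$.

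These results take the optimization for granted. Exhaustive search over the networks of [1] costs $\exp(n^{p^*/(2s+p^*)+o(1)})$. Stopping at accuracy $n^{-1/4}$ lowers the exponent only to $p^*/(4s)$. The faster methods known to us need more assumptions. Higher-order influence functions [9, 10] require $p<4s$, and the dimension-free gradient descent guarantee of [11] concerns sums of low-dimensional functions. We show that the exponent governing the general problem is
$$\beta_*=\frac{p^*}{4s^2}.$$
For $s=4$ and $p^*=7$, the three exponents are $7/15$, $7/16$ and $7/64$.

The main idea is to search for the hidden nodes only to accuracy about $n^{-1/(4s)}$. Around such a coarse network, a Taylor expansion places the true function within $o(n^{-1/4})$ of a linear space. We prove that the dimension of this space does not grow with the depth, apart from logarithms. The dimension can exceed $\sqrt n$, so ordinary validation and the usual product-rate argument are both too crude. We therefore select the space, and then estimate the ATE, using products of independent fits. The statistical price is then the square root of the dimension.

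Several ingredients are borrowed. Approximation from a library of linear spaces goes back to [15], and truncation of multiscale products to [16]. Our fitting step is a sample-split relative of the empirical higher-order influence functions of [10]. We use separate samples for the two nuisance fits as in [12], estimate the inverse propensity directly as in [13], and select by a median tournament as in [14]. The lower bound follows [17] in embedding a local generator in a regression function, and uses the low coordinate degree method of [21, 22].

Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendices A and B.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. The average over a block $\mathcal B$ of observations is $P_{\mathcal B}$. A function is $(s,C_0)$-smooth if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C_0$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

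The letter $C$ denotes a constant depending only on the model parameters, and $\Lambda$ denotes a quantity of the form $C\log^C n$. Both may change from line to line, and $n$ is assumed large. Running time counts arithmetic operations, comparisons, and draws of uniform or normal variables.

## 2 ATE inference using coarse networks

### 2.1 Model setting

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)$. Treatment is unconfounded given $X$. Put
$$m_t(x)=E(Y\mid X=x,T=t),\qquad e(x)=P(T=1\mid X=x),$$
and let $\alpha_1=1/e$ and $\alpha_0=1/(1-e)$. The ATE is $\tau=E\{m_1(X)-m_0(X)\}$. Its efficient influence function in the nonparametric model is $\varphi-\tau$, where
$$\varphi=\sum_{t=0,1}(2t-1)\big[m_t(X)+1\{T=t\}\alpha_t(X)\{Y-m_t(X)\}\big].\tag{1}$$
We write $\sigma^2_{DR}=\operatorname{Var}(\varphi)$.

**Definition 1.** Let $s\ge1$. The class $\mathcal M=\mathcal M(s,p^*,p,K,C_0)$ consists of the functions on $[0,1]^p$ computed by a rooted tree with at most $K$ nodes of three kinds:

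- a leaf computes $a^\top x$ with $\|a\|\le C_0$;
- a sum node adds its children;
- a smooth node applies an $(s,C_0)$-smooth function on $\mathbb R^{p^*}$ to its $p^*$ children.

**Condition 1.**

(i) $X\in[0,1]^p$, $\operatorname{Var}(Y\mid X,T)\le C_0$, and $\delta\le e\le1-\delta$ for a constant $\delta>0$.

(ii) $m_0,m_1\in\mathcal M$.

(iii) $e\in\mathcal M$.

When $s\ge1$, the model assumptions of [1, Corollary 3] imply Condition 1 for suitable $K$ and $C_0$, after rescaling the covariates. Here $s$ is the smaller of their two smoothness indices. We do not need their independent sub-Gaussian errors, and the law of $X$ is arbitrary. The parameters are fixed and known. Since $z\mapsto1/z$ extends smoothly from $[\delta,1]$, we may enlarge $K$ and $C_0$ so that $\alpha_0,\alpha_1\in\mathcal M$.

All four nuisance functions fit one template. Let $W=1\{T=t\}$. Set $Z=WY$ when $f=m_t$, and $Z=1$ when $f=\alpha_t$. Then
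$$Z=Wf(X)+\xi,\quad E(\xi\mid X)=0,\quad E(\xi^2\mid X)\le C,\quad E(W\mid X)\ge\delta,\quad |f|\le C.\tag{2}$$

### 2.2 Sketches and their features

There are three tuning parameters: a target accuracy $\epsilon$, a search accuracy $\eta$, and a cell size $L$. They satisfy
$$n^{-1}\le\epsilon\le\eta\le\epsilon^{1/s},\qquad \eta^{1/s}\le L\le1 .$$
With $j$ ranging over the integers in $[0,s)$, define
$$q=(L^s/\eta)^{p^*/s},\qquad r_j=(\epsilon/\eta^j)^{1/(s-j)},\qquad k=\max_{j:\,r_j\le L}(L/r_j)^{p^*}q^j.\tag{3}$$
The index $j=0$ always qualifies. If $\eta=\epsilon$, put $k=1$ instead. We require $q\le\sqrt n$.

Partition $[0,1]^p$ into at most $(2/L)^p$ cubes $Q$ of side at most $L$. Let $\ell=\eta^{1/s}$, and let $C_1$ be a large constant.

**Definition 2.** A *sketch* is a tree as in Definition 1 with the following data.

- Each leaf has a coefficient vector with entries in $\eta\mathbb Z\cap[-C_1,C_1]$.
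- Each smooth node $v$ has a cube $R_v$ of side $C_1L$, centered in $L\mathbb Z^{p^*}\cap[-C_1,C_1]^{p^*}$.
- Each smooth node $v$ also has a function $\tilde g_v$. On every cell of the grid $\ell\mathbb Z^{p^*}$ meeting $R_v$, this is a polynomial of degree less than $s$, centered at the corner of the cell, with coefficients in $\eta\mathbb Z\cap[-C_1,C_1]$.

A smooth node projects the outputs of its children onto $R_v$, obtaining $\tilde z_v(x)$, and outputs $\tilde g_v(\tilde z_v(x))$.

Each sketch determines a feature map $\phi$ that vanishes off $Q$. Up to scaling, its coordinates are the output of the sketch and certain products of coordinates of $x$ and localized monomials in the $\tilde z_v$. Appendix B.1 lists them by a recursion over the tree. Let $\mathcal L_Q$ be the resulting library of feature maps.

### 2.3 Fitting and selection

Let $J=\lceil\log n\rceil$, and let $B$ be the least odd integer exceeding $q\log^2n$. Split half of the sample into $B(2J+3)+2(J+1)$ blocks of common size $N\asymp n/(q\log^3n)$. Put $\lambda=N^{-1}\log^2n$.

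A *fit* of $\phi$ uses $J+1$ blocks $\mathcal B_0,\dots,\mathcal B_J$. Set $\hat A=P_{\mathcal B_0}(W\phi\phi^\top)+\lambda I$ and $\theta_0=0$, and iterate
$$\theta_i=\theta_{i-1}+\hat A^{-1}\big[P_{\mathcal B_i}\{(Z-W\theta_{i-1}^\top\phi)\phi\}-\lambda\theta_{i-1}\big].$$
The output is $\hat\theta=\theta_J$ and $\hat f=\hat\theta^\top\phi$.

A *round* uses two independent fits and one further block $\mathcal B$ to compute
$$\hat C(\phi)=P_{\mathcal B}\{W\hat f\hat f'-Z(\hat f+\hat f')\}+\lambda\hat\theta^\top\hat\theta' .$$
Run $B$ rounds on disjoint data, using the same blocks for all candidates and all cubes. Let $D(\phi,\phi')$ be the median of $\hat C(\phi)-\hat C(\phi')$ over the rounds. On each cube select
$$\hat\phi_Q\in\arg\min_{\phi\in\mathcal L_Q}\max_{\phi'\in\mathcal L_Q}D(\phi,\phi').$$
Concatenate the $\hat\phi_Q$ into one map $\hat\phi$.

### 2.4 Doubly robust estimate

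Carry out the selection for each of $m_0,m_1,\alpha_0,\alpha_1$. Fit the selected maps for $m_0,m_1$ on $J+1$ unused blocks, and those for $\alpha_0,\alpha_1$ on the last $J+1$ blocks. Insert the fits in (1) to obtain scores $\hat\varphi_i$ on the other half of the sample. Then exchange the halves, and put
$$\hat\tau_{DR}=\frac1n\sum_{i=1}^n\hat\varphi_i,\qquad \hat\sigma_{DR}^2=\frac1n\sum_{i=1}^n(\hat\varphi_i-\hat\tau_{DR})^2 .$$

## 3 Asymptotic distributions and running times

### 3.1 Asymptotic normality

The first result holds for any choice of the tuning parameters.

**Proposition 1.** *The estimator is computable in time $\exp(Cq\log n)$. Under Condition 1, uniformly over the model,*
$$\frac1n\sum_{i=1}^n(\hat\varphi_i-\varphi_i)=O_P(\rho_n),\qquad \frac1n\sum_{i=1}^n(\hat\varphi_i-\varphi_i)^2=O_P(n\rho_n^2),$$
*where*
$$\rho_n=\Lambda\Big\{\epsilon^2+\frac{q(\sqrt k+k\epsilon^2)}{nL^p}\Big\}.$$

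The choice $\eta=\epsilon$, $L=1$ is ordinary exhaustive search. It gives $\rho_n=\Lambda(\epsilon^2+\epsilon^{-p^*/s}/n)$. Thus, whenever $p^*<2s$, it is efficient with any time exponent above $p^*/(4s)$. Our main theorem uses the opposite extreme $\eta=\epsilon^{1/s}$.

**Theorem 1.** *Assume Condition 1, $\sigma_{DR}>0$, and*
$$p^*(s+\lceil s\rceil+1)<4s^2.\tag{4}$$
*For every $p$ and $K$, the estimator can be tuned to run in time at most $\exp(n^{\beta_*})$ for large $n$ and to satisfy*
$$\hat\tau_{DR}=\frac1n\sum_{i=1}^n\varphi_i+o_P(n^{-1/2}),\qquad \frac{\sqrt n(\hat\tau_{DR}-\tau)}{\hat\sigma_{DR}}\xrightarrow{\mathscr D}N(0,1).\tag{5}$$
*The expansion is uniform over the model. More precisely, time $\exp(Cn^\beta\log n)$ suffices for any $\beta\in[0,\beta_*]$ such that*
$$2p+p^*(s-1)-4s^2<\frac{\beta}{\beta_*}\{2p-p^*(\lceil s\rceil+2)\}.\tag{6}$$

For integer $s$, condition (4) is exactly the condition $p^*<2s$ of [1], because $(2s-1)(2s+1)<4s^2<2s(2s+1)$. For other $s$ it holds whenever $p^*\le2s-2$. The variance $\sigma_{DR}^2$ agrees with that of [1, Theorem 3], but here $n$ is the total sample size.

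A smaller time budget gives a slower rate, which is still free of $p$.

**Corollary 1.** *Assume Condition 1 and (4), and let $0<\beta\le\beta_*$. In time $\exp(Cn^\beta\log n)$ one obtains, uniformly over the model,*
$$\hat\tau_{DR}-\tau=O_P\big(\Lambda n^{-\beta/(2\beta_*)}\big).$$

A slightly finer search covers cases outside (4) and also treats the regression estimator. For $0\le y<1$ put
$$b=\frac1{1-y^2},\qquad \omega=\frac{p^*\{s(1-y)+1\}}{2s^2(1-y^2)}.$$

**Theorem 2.** *Suppose that $b<s$ and $\omega<1$, and let $\beta>b\beta_*$.*

*(a) Under Condition 1 and $\sigma_{DR}>0$, conclusion (5) holds with running time $\exp(n^\beta)$.*

*(b) Assume only parts (i) and (ii) of Condition 1, and let $\gamma>1+\omega$. Let $\hat\tau$ be the average of $\hat m_1-\hat m_0$ over an independent sample of size $n_0=\lfloor n^{1/\gamma}\rfloor$. With running time $\exp(n_0^{2\beta})$,*
$$\sqrt{n_0}(\hat\tau-\tau)\xrightarrow{\mathscr D}N\big(0,\operatorname{Var}\{m_1(X)-m_0(X)\}\big).$$

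Thus $\omega$ takes the place of $p^*/(2s)$ in both central limit theorems of [1]. For real $s\ge4$, the choice $y=2/s$ gives $\omega\le p^*/(2s)$. It covers every $p^*<2s$ with any exponent above $p^*/\{4(s^2-4)\}$. The choice $y=1/2$ allows $p^*<3s^2/(s+2)$, a bound that exceeds $2s$ when $s>4$.

### 3.2 Optimality of the exponent

Fix a predicate $\Pi:\{0,1\}^w\to\{\pm1\}$, and draw a uniform secret $\sigma\in\{0,1\}^{w\times V}$. A *planted* sample consists of a uniform $(i_1,\dots,i_w)\in\{1,\dots,V\}^w$ and the label $\Pi(\sigma_{1,i_1},\dots,\sigma_{w,i_w})$. A *null* sample has an independent uniform sign as its label.

**Condition 2** (hardness hypothesis). For every $c>0$ and $\vartheta\in(0,1)$, there are $w$ and $\Pi$ with the following property. No randomized algorithm running in time $\exp(V^\vartheta)$ distinguishes $\lceil V^c\rceil$ planted samples from as many null samples with both error probabilities tending to zero.

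This is a subexponential form of the assumption on Goldreich's generator [18] used in [17]. Candidate predicates are given in [19], and the sum-of-squares lower bounds of [20] support it. It is unproved, and we use it only in part (a) below.

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. U-statistics of order $D$ are examples. Let $\mathcal P(p,K)$ be the set of laws satisfying Condition 1 with $C_0=1$ and $\delta=1/4$.

**Theorem 3.** *Let $\beta>0$ and $\zeta>\beta/(2\beta_*)$.*

*(a) Under Condition 2, there are $p$ and $K$ for which no estimator computable in time $\exp(O(n^\beta\log n))$ satisfies*
$$\sup_{\mathcal P(p,K)}P(|\hat\tau-\tau|>n^{-\zeta})\to0 .$$

*(b) Let $w\ge2$ be an integer with $w(2\beta_*\zeta-\beta)>2(1-\zeta-\beta)$. Let $p=wp^*$ and let $K$ be large enough. For large $n$, every statistic of degree at most $n^\beta$ satisfies*
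$$\sup_{\mathcal P(p,K)}E(\hat\tau-\tau)^2\ge n^{-2\zeta}.$$

*If $\zeta>1/4$, both statements remain true for the subfamily with Gaussian errors independent of $(X,T)$.*

Hence the exponent in Corollary 1 is the best one free of $p$ and $K$. If $\beta<\beta_*$, we may take $\zeta\in(1/4,1/2)$, so even uniform root-$n$ consistency fails. The Gaussian laws in the proof belong to the model of [1], with level two.

## 4 Discussions

Under (4), the dimension-free cost exponent of efficient ATE inference is $p^*/(4s^2)$. The upper bound is unconditional, while the lower bound for arbitrary algorithms rests on Condition 2. Theorem 3(b) needs no hypothesis, but degree bounds do not imply time bounds in general [23].

Two gaps remain. First, for noninteger $s$ with $2s-2<p^*<2s$, condition (4) can fail. We then locate the exponent only within a factor $s^2/(s^2-4)$ if $s\ge4$, and within a factor $s$ otherwise.

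Second, we do not determine the exponent for each fixed $p$. Suppose that (4) holds and that $p>4s^2$ is a multiple of $p^*$. Theorem 3(b) and Theorem 1 give, respectively, the degree and time exponents
$$\beta_*\frac{p-4s^2}{p-2p^*}\qquad\text{and}\qquad \beta_*\frac{2p+p^*(s-1)-4s^2}{2p-p^*(\lceil s\rceil+2)}.$$
Both approach $\beta_*$ at rate $1/p$, but they differ.

We have not treated $s<1$. Our estimator is also a different procedure from the sigmoid network of [1], and we make no claim about its performance at practical sample sizes.

## Appendix A. Proofs of main results

Throughout the appendices, $d=p^*$. Lemmas 1–3 are stated and proved in Appendix B. For a feature map $\phi$ and a triple $(f,W,Z)$ satisfying (2), define
$$\mathcal E(\phi)=\min_\theta\big[E\{W(f-\theta^\top\phi)^2\}+\lambda\|\theta\|^2\big],\qquad \mathcal R(\phi)=\mathcal E(\phi)+\lambda\sqrt{\dim\phi}.$$

### A.1 Proof of Proposition 1

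There are polynomially many cubes. By Lemma 1, each has $\exp(Cq\log n)$ candidates of polynomial dimension. Every fit and every comparison takes polynomial time, which proves the time bound.

On a cube $Q$, replace $(f,Z)$ by $(f1_Q,Z1_Q)$. This preserves (2) and does not change the computations. Denote the resulting risk by $\mathcal R_Q$. Lemma 1 gives
$$\min_{\phi\in\mathcal L_Q}\mathcal R_Q(\phi)\le\Lambda\{\epsilon^2P(X\in Q)+\lambda(k\epsilon^2+\sqrt k)\}.$$
The cubes are disjoint, so $\|\hat\phi\|\le1$ and $\mathcal E$ is additive over cubes. The square root is subadditive, and $\lambda\le\Lambda q/n$. Lemma 3 and a union bound therefore show that, with probability tending to one,
$$\mathcal R(\hat\phi)\le\sum_Q\mathcal R_Q(\hat\phi_Q)\le\rho_n\tag{7}$$
for all four nuisance functions.

Condition on selection data satisfying (7), and on initial blocks of the final fits lying in the event of Lemma 2. Fix an arm and write $u=\hat m_t-m_t$ and $u'=\hat\alpha_t-\alpha_t$. These random functions are conditionally independent. Up to sign, the arm contributes
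$$U=(1-W\alpha_t)u+W(Y-m_t)u'-Wuu'$$
to $\hat\varphi-\varphi$.

Let $M(x)=Eu(x)^2$ and $M'(x)=Eu'(x)^2$. By Lemma 2(b) and the Cauchy–Schwarz inequality,
$$EU^2\le CE(M+M'+MM')\le C\rho_n^2/\lambda\le Cn\rho_n^2 .$$
This proves the second assertion.

Given the fits, the mean of $U$ is $-E(Wuu')$. By independence and Lemma 2(c), this mean has second moment
$$\operatorname{tr}(\Gamma\Gamma')\le\|\Gamma\|_F\|\Gamma'\|_F\le C\rho_n^2.$$
The average of $U$ over the evaluation half thus has second moment at most $C\rho_n^2+CEU^2/n\le C\rho_n^2$. Summing over arms and halves proves the first assertion. All bounds are uniform over the model. ∎

### A.2 Proof of Theorem 1

At $\beta=\beta_*$, inequality (6) is equivalent to (4). Since it is strict, it also holds for some $\beta<\beta_*$. It therefore suffices to prove the last statement of the theorem.

For a small $\iota>0$, choose
$$\epsilon=n^{-(1+\iota)/4},\qquad\eta=\epsilon^{1/s},\qquad L=\eta^{1/s}n^{\beta/d}.$$
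Then $L\le1$, $q=n^\beta\le\sqrt n$, and every $r_j$ equals $\eta$. Hence
$$k\le(L/\eta)^dq^{\lceil s\rceil-1}=\eta^{-d(s-1)/s}q^{\lceil s\rceil}.\tag{8}$$
Since $q\le\eta^{-d/s}$, condition (4) gives $k\le\eta^{-4s}=\epsilon^{-4}$. Thus $k\epsilon^2\le\sqrt k$. Moreover, (8) gives $L^{-p}q\sqrt k\le n^\kappa$ with
$$\kappa=(1+\iota)\frac{2p+d(s-1)}{8s^2}-\beta\,\frac{2p-d(\lceil s\rceil+2)}{2d}.$$
By (6), $\kappa<1/2$ for small $\iota$. So $\rho_n=o(n^{-1/2})$, and Proposition 1 yields the expansion.

By the triangle inequality, $\hat\sigma_{DR}$ differs from the sample standard deviation of the $\varphi_i$ by $O_P(\sqrt n\rho_n)=o_P(1)$. The law of large numbers, the central limit theorem and Slutsky's lemma complete the proof. ∎

### A.3 Proof of Corollary 1

Take $L=1$, $\epsilon=n^{-\beta/(4\beta_*)}$ and $\eta=\epsilon^{1/s}$, so that $q=n^\beta$. As in A.2, $k\epsilon^2\le\sqrt k$. By (8) and (4),
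$$q\sqrt k\le q^{(s+\lceil s\rceil+1)/2}\le\sqrt n.$$
Thus $\rho_n\le\Lambda n^{-\beta/(2\beta_*)}$. Apply Proposition 1 and the bound $\operatorname{Var}(\varphi)\le C$. ∎

### A.4 Proof of Theorem 2

Take $L=1$ and $\eta=\epsilon^{b/s}$. Then $q=\epsilon^{-bd/s^2}$, and
$$r_j^{-d}q^j=\epsilon^{-d\kappa_j/s^2},\qquad \kappa_j=\frac{s^2-bj^2}{s-j}\le\frac{2s}{1+y}.$$
The last inequality is equivalent to $(j/s-1+y)^2\ge0$. It follows that $q\sqrt k\le\epsilon^{-2\omega}$. Since $\omega<1$, also $qk\epsilon^2\le\epsilon^{2-4\omega}\le\epsilon^{-2\omega}$. Therefore
$$\rho_n\le\Lambda(\epsilon^2+\epsilon^{-2\omega}/n).$$

For (a), take $\epsilon=n^{-(1+\iota)/4}$ with $\iota$ small. Then $\rho_n=o(n^{-1/2})$ and $q=n^{(1+\iota)b\beta_*}\le\sqrt n$. Conclude as in A.2.

For (b), take $\epsilon^2=n_0^{-1-\iota}$ with $\iota$ small and $(1+\iota)(1+\omega)<\gamma$. Then $\rho_n\le\Lambda\epsilon^2=o(1/n_0)$ and $q=n_0^{2(1+\iota)b\beta_*}\le\sqrt n$. The bound (7) for $m_t$ does not use Condition 1(iii).

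Condition as in A.1. Given the fit, the mean of $u(X)$ equals $E(W\alpha_tu)$. By Lemma 2(c), its second moment is at most $C\rho_n=o(1/n_0)$. Lemma 2(b) gives
$$Eu(X)^2\le\Lambda\sqrt k\,\rho_n\le\Lambda\epsilon^{2-2\omega}\to0.$$
So the average of $u$ over the inference sample is $o_P(n_0^{-1/2})$. The central limit theorem for $m_1(X)-m_0(X)$ finishes the proof. ∎

### A.5 Proof of Theorem 3

*Embedding the predicate.* Let $\ell=1/\lceil V^{1/d}\rceil$, and choose distinct points $u_1,\dots,u_V$ of $\ell\mathbb Z^d\cap[0,1]^d$. Write $x=(x^1,\dots,x^w)\in[0,1]^{wd}$. Let $X$ be uniform on the points $(u_{i_1},\dots,u_{i_w})$.

Let $\psi_d$ be an infinitely differentiable bump supported in $(-1/2,1/2)^d$ with $\psi_d(0)=1$. Identify $\{0,1\}^w$ with $\{0,\dots,2^w-1\}$ by binary expansion. With $h=c_1\ell^s$ and $a=c_2h^s$, define
$$F(x)=h\sum_{j=1}^w2^{j-1}\sum_{i=1}^V\sigma_{j,i}\,\psi_d\Big(\frac{x^j-u_i}{\ell}\Big),\qquad g(z)=a\sum_{l=0}^{2^w-1}\Pi(l)\,\psi_1(z/h-l).$$
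Within each of the $w$ summands of $F$, and within $g$, the bumps have disjoint supports. By scaling, these functions are $(s,1/2)$-smooth for small constants $c_1,c_2$ independent of $V$. On the support of $X$ we have $g(F)=a\chi$, where $\chi$ is the planted label. Also
$$a^2\asymp V^{-2s^2/d}=V^{-1/(2\beta_*)}.$$

Set
$$e=\tfrac12\{1+g(F)\},\qquad m_t=g(F)-a^2(2t-1).$$
These functions lie in $\mathcal M$ for a $K$ depending only on $w$ and $d$, and $\tau=-2a^2$. Given $(X,T)$, let $Y$ have mean $m_T(X)$. In the *binary* case $Y\in\{\pm1\}$, and in the *Gaussian* case $Y$ is normal with variance $1-a^2$. Call the resulting law $P_\sigma$. Let $P_0$ be the law with $a=0$, under which $\tau=0$.

*Likelihood ratios.* Write $\tilde T=2T-1$. Then $dP_\sigma/dP_0=H_{a\chi(X)}(\tilde T,Y)$. In the binary case,
$$H_a=1+a(\tilde T+Y)-a^3Y.$$
In the Gaussian case,
$$H_a=\frac{1+a\tilde T}{\sqrt{1-a^2}}\exp\Big\{\frac{Y^2}2-\frac{(Y-a+a^2\tilde T)^2}{2(1-a^2)}\Big\}=1+a(\tilde T+Y)+O(a^3).$$
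For $|a|\le1/2$, the first four derivatives in $a$ are bounded by $Ce^{C|Y|}$, so Taylor's formula holds in $L_2(P_0)$.

Put $H^\pm=(H_a\pm H_{-a})/2$. Since $H_{-a}(\tilde T,Y)=H_a(-\tilde T,-Y)$, the functions $H^+-1$ and $H^-$ are orthogonal under $P_0$. Their squared norms satisfy
$$\upsilon_-=E_0(H^-)^2\le Ca^2,\qquad \upsilon_+=E_0(H^+-1)^2\le Ca^8,$$
and $\upsilon_+=0$ in the binary case.

Choose $\zeta'<\zeta$ so close to $\zeta$ that the strict inequalities assumed for $\zeta$ also hold for $\zeta'$. Use the Gaussian case if $\zeta>1/4$ and the binary case otherwise. We will take $V\asymp n^{2\beta_*\zeta'}$. Then $a^2\asymp n^{-\zeta'}\gg n^{-\zeta}$ and $n\upsilon_+\to0$.

*Part (a).* Apply Condition 2 with $c=1/(2\beta_*\zeta')$ and some $\vartheta\in(c\beta,1)$. Let $n=\lceil V^c\rceil$. Map each sample $(i_1,\dots,i_w,z)$ to $X=(u_{i_1},\dots,u_{i_w})$, and draw $(\tilde T,Y)$ from the law with likelihood ratio $H_{az}$. This needs only uniform and normal draws.

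Planted samples become independent draws from $P_\sigma$. Null samples become independent draws from $H^+dP_0$, whose $n$-fold product has chi-square divergence $(1+\upsilon_+)^n-1\to0$ from $P_0^n$. If the estimator in (a) existed, declaring "planted" when $\hat\tau<-a^2$ would have vanishing error probabilities. This test runs in time $\exp(O(V^{c\beta}\log V))\le\exp(V^\vartheta)$, a contradiction.

*Part (b).* Take $\Pi$ to be parity and $V=\lceil n^{2\beta_*\zeta'}\rceil$. For independent secrets $\sigma,\sigma'$, put
$$U=E_0\Big(\frac{dP_\sigma}{dP_0}-1\Big)\Big(\frac{dP_{\sigma'}}{dP_0}-1\Big)=\upsilon_++\upsilon_-E_X(\chi\chi').$$
The variable $E_X(\chi\chi')$ is a product of $w$ independent averages of $V$ random signs. By Khintchine's inequality, its $L_j$ norm is at most $(j/V)^{w/2}$. Uniformly over $1\le j\le n^\beta$, the assumption on $w$ gives
$$\frac nj\|U\|_{L_j}\le n\upsilon_++Cn^{1-\zeta'+\beta(w/2-1)-w\beta_*\zeta'}\to0.$$
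Since $\binom nj\le(3n/j)^j$, we obtain
$$\Xi:=\sum_{1\le j\le n^\beta}\binom njEU^j\to0.$$

Expand the $n$-sample likelihood ratio into products of centered one-sample ratios. Products over different sets of observations are orthogonal. Those over more than $n^\beta$ observations are orthogonal to $\hat\tau$. Averaging over $\sigma$ and applying the Cauchy–Schwarz inequality gives
$$|E_\sigma E_{P_\sigma}\hat\tau-E_0\hat\tau|\le(\Xi\,E_0\hat\tau^2)^{1/2}.$$
If $R$ is the maximal root mean squared error, it follows that $2a^2\le(2+\sqrt\Xi)R$. Hence $R\ge n^{-\zeta}$ for large $n$. ∎

## Appendix B. Some key lemmas

### B.1 Linearization around a sketch

**Lemma 1.** *For each cube $Q$, the library $\mathcal L_Q$ has at most $\exp(Cq\log n)$ members. They satisfy $\|\phi\|\le1$, have a common dimension at most $\Lambda k\le n^C$, and can be evaluated in time $n^C$. For every $f\in\mathcal M$, there are $\phi\in\mathcal L_Q$ and $\theta$ with*
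$$\sup_Q|f-\theta^\top\phi|\le\Lambda\epsilon,\qquad\|\theta\|^2\le\Lambda(1+k\epsilon^2).$$

*Proof.* **Step 1: an accurate sketch.** A sketch has at most $C(L/\ell)^d=Cq$ parameters, each with at most $n^C$ values. This gives the count.

Fix $f$. Let $f_v$ be the function computed at node $v$, and let $z_v$ be the input of a smooth node. These functions are bounded and Lipschitz because $s\ge1$. Round the leaf vectors. At each smooth node, round the Taylor coefficients of its function $g_v$ at the grid corners, so that $|g_v-\tilde g_v|\le C\eta$ on $R_v$.

The set $z_v(Q)$ has diameter at most $CL$, and $\eta\le L$. For large $C_1$ we can therefore choose $R_v$ to contain its $C\eta$-neighborhood. Let $\tilde f_v$ denote the output of the sketch at $v$. Induction from the leaves shows that the projections are inactive on $Q$, and that
$$D_v:=f_v-\tilde f_v\quad\text{satisfies}\quad|D_v|\le C\eta,$$
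with $C$ independent of $C_1$. If $\eta=\epsilon$, the rescaled output of the sketch is the only feature needed. Assume from now on that $\eta>\epsilon$.

**Step 2: terms.** A *pattern* is a pair $(\pi,\psi)$, where $\pi$ maps $Q$ to a finite set and $\psi:Q\to[-1,1]$. A *term of type $(a,\kappa)$* is a function $\theta(\pi(x))\psi(x)$ for which $|\theta|\le Ca$ and $\pi$ has at most $C\kappa$ possible values. A product of terms is a term, and the types multiply coordinatewise. Only boundedly many factors will occur, so the constants stay bounded.

Define $c$ by
$$k=q(\eta/\epsilon)^c.$$
The index $j=0$ in (3) shows that $c\ge d/s$. Consequently $q\eta^c\le L^d\le1$. Call a type *admissible* if
$$\epsilon\le a\le\eta,\qquad\kappa\le q(\eta/a)^c.$$

We will use the following expansion. Let $G$ be $(s',C)$-smooth on $\mathbb R^d$. Let $T_rG$ be its piecewise Taylor polynomial of degree less than $s'$ on the grid $r\mathbb Z^d$. On each cell, $T_rG-T_{2r}G$ is a polynomial bounded by $Cr^{s'}$. Its coefficients in the variable $(z-\text{corner})/r$ are therefore $O(r^{s'})$. Since $\tilde z_v\in R_v$, for $r\le L$ the function
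$$(T_rG-T_{2r}G)(\tilde z_v)\ \text{ is a sum of $O(1)$ terms of type }\big(r^{s'},(L/r)^d\big).\tag{9}$$
Here $\pi$ records the cell containing $\tilde z_v$, and $\psi$ is a rescaled monomial. Starting from any mesh at most $L$, a sum of $O(\log n)$ such differences reaches accuracy $C\epsilon$.

**Step 3: induction over the tree.** We claim that each $D_v$ is a sum of at most $\Lambda$ admissible terms, plus an error bounded by $\Lambda\epsilon$. The list of patterns and types will depend only on the sketch.

At a leaf, $D_v$ is a sum of $p$ terms of type $(\eta,1)$, with $\psi(x)=x_i$. At a sum node, merge the lists of the children. At a smooth node, drop the subscript, and let $D$ be the vector of the children's residuals. Since $\eta^s\le\epsilon$, Taylor's formula gives
$$D_v=(g-\tilde g)(\tilde z)+\sum_{1\le|\nu|<s}\frac{\partial^\nu g(\tilde z)}{\nu!}D^\nu+O(\epsilon).\tag{10}$$
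In what follows we discard all terms with $a<\epsilon$. Together they contribute at most $\Lambda\epsilon$.

Expand the first part of (10) from mesh $\ell$. The function $(T_\ell g-\tilde g)(\tilde z)$ is a sum of terms of type $(\eta,q)$. By (9), the remaining terms have $a=r^s\le\eta$ and
$$\kappa=(L/r)^d=q(\eta/a)^{d/s}\le q(\eta/a)^c.$$
So those retained are admissible.

Next fix $\nu$ and put $j=|\nu|$. Expand $\partial^\nu g$, which has smoothness $s-j$, from mesh $L$. This gives terms of type $(1,1)$, and terms of type $(r^{s-j},(L/r)^d)$ with $r\le L$. Substitute the inductive expansions into $D^\nu$. Up to an error $\Lambda\epsilon$, we obtain at most $\Lambda$ products of one such term with $j$ admissible terms, whose amplitudes we call $a_1,\dots,a_j$. Every product has amplitude at most $\eta$.

If the first factor has type $(1,1)$, then $a=\prod_ia_i$ and
$$\kappa\le q(\eta/a)^c(q\eta^c)^{j-1}\le q(\eta/a)^c.$$
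Otherwise $a=r^{s-j}\prod_ia_i$ and
$$\kappa\le q(\eta/a)^c\,\Phi(r),\qquad \Phi(r)=(L/r)^dq^{j-1}(\eta^{j-1}r^{s-j})^c.$$
A retained product has $\epsilon\le a\le r^{s-j}\eta^j$, so $r_j\le r\le L$. At the two endpoints, the definitions of $k$ and $c$ give
$$\Phi(r_j)=\frac{(L/r_j)^dq^j}{k}\le1,\qquad \Phi(L)=(q\eta^c)^{j-1}L^{(s-j)c}\le1.$$
The function $\Phi$ is a constant times a power of $r$, so $\Phi(r)\le1$ in between. Every retained product is thus admissible, and the claim follows.

**Step 4: features.** Take the list at the root. Add one term of type $(1,1)$ whose $\psi$ is the rescaled output of the sketch. Let $\phi$ consist of the functions
$$1_Q(x)\,1\{\pi(x)=i\}\,\psi(x)$$
over all listed patterns and all possible values $i$, divided by the square root of the number of patterns. This recursion defines $\phi$ for every sketch, accurate or not.

Each pattern has at most one nonzero coordinate at a given $x$, so $\|\phi\|\le1$. Admissibility gives $\kappa\le k$, so $\dim\phi\le\Lambda k$. We pad with zeros to a common dimension. Since $r_j\ge\epsilon^{1/s}$, we have $k\le n^C$, and $\phi$ can be evaluated in polynomial time.

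Finally, an admissible term contributes at most $\Lambda a^2\kappa$ to $\|\theta\|^2$, and
$$a^2\kappa\le qa^2(\eta/a)^c\le\max(q\eta^2,k\epsilon^2).$$
If $c\le2$, then $q\eta^2\le q\eta^c\le1$. If $c>2$, then $q\eta^2\le k\epsilon^2$. This proves the bound on $\theta$. ∎

### B.2 Second moments of a fit

Let $\|\phi\|\le1$ and $k_0=\dim\phi\le n^C$. Put
$$A=E(W\phi\phi^\top)+\lambda I,\qquad\theta_*=A^{-1}E(Z\phi),\qquad \bar\phi=A^{-1/2}\phi.$$
Then $\theta_*$ attains the minimum $\mathcal E=\mathcal E(\phi)$. Write $\mathcal R=\mathcal R(\phi)$ and
$$f_\perp=f-\theta_*^\top\phi,\qquad \Delta=A^{1/2}(\hat\theta-\theta_*),\qquad\mu=\frac1{N\lambda}=\log^{-2}n.$$
Thus $\hat f-f=\Delta^\top\bar\phi-f_\perp$.

**Lemma 2.** *Assume (2). There is an event determined by $\mathcal B_0$, with probability at least $1-2k_0\exp(-\log^2n/C)$, on which the following hold conditionally on $\mathcal B_0$.*

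*(a) The matrix $S=E\Delta\Delta^\top$ satisfies $\|S\|_F\le C\mu\mathcal R$.*

*(b) The function $M(x)=E\{\hat f(x)-f(x)\}^2$ satisfies $EM(X)\le C\sqrt{k_0}\,\mathcal R$ and $E\{M(X)+M(X)^2\}\le C\mathcal R^2/\lambda$.*

*(c) For the inner product $\langle u,u'\rangle=E(Wuu')$, the operator $\Gamma=E\{(\hat f-f)\otimes(\hat f-f)\}$ satisfies $\|\Gamma\|_F\le C\mathcal R$.*

*Proof.* We have
$$\|\bar\phi\|^2\le1/\lambda,\qquad E(W\bar\phi\bar\phi^\top)\preceq I,\qquad E\bar\phi\bar\phi^\top\preceq I/\delta,\qquad Ef_\perp^2\le\mathcal E/\delta.$$
We use the matrix Bernstein inequality [24]. For independent centered symmetric $k_0\times k_0$ matrices with $\|U_i\|\le\mu$ and $\|\sum_iEU_i^2\|\le\mu$, it states that
$$P\Big(\Big\|\sum_iU_i\Big\|>x\Big)\le2k_0\exp\Big(-\frac{x^2}{2\mu+2\mu x/3}\Big).$$
Apply it to the centered versions of $W_i\bar\phi_i\bar\phi_i^\top/N$. With the stated probability, $\|A^{-1/2}\hat AA^{-1/2}-I\|\le1/4$. On this event, $G=A^{1/2}\hat A^{-1}A^{1/2}$ satisfies $\|I-G\|\le1/3$.

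Let $\Delta_i=A^{1/2}(\theta_i-\theta_*)$ and $S_i=E\Delta_i\Delta_i^\top$. The iteration reads
$$\Delta_i=(I-G)\Delta_{i-1}+G(P_{\mathcal B_i}-P)\big\{(\xi+Wf_\perp-W\Delta_{i-1}^\top\bar\phi)\bar\phi\big\},$$
where $P$ integrates over a new observation. The last summand is centered given the earlier blocks. Hence
$$S_i\preceq(I-G)S_{i-1}(I-G)+\frac CN\,G\,E\big\{(1+f_\perp^2+\bar\phi^\top S_{i-1}\bar\phi)\bar\phi\bar\phi^\top\big\}\,G.\tag{11}$$

The first two parts of the expectation have Frobenius norms at most $C\sqrt{k_0}$ and $C\mathcal E/\lambda$. For the third, note that every symmetric matrix $U$ satisfies
$$E(\bar\phi^\top U\bar\phi)^2\le\lambda^{-1}E\|U\bar\phi\|^2\le C\lambda^{-1}\|U\|_F^2.\tag{12}$$
By duality and the Cauchy–Schwarz inequality, the third part has norm at most $C\lambda^{-1}\|S_{i-1}\|_F$.

The Frobenius norm is monotone on positive semidefinite matrices, so (11) gives
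$$\|S_i\|_F\le(1/9+C\mu)\|S_{i-1}\|_F+C\mu\mathcal R.$$
The contraction factor is at most $1/8$ for large $n$. Also $\|S_0\|_F=\theta_*^\top A\theta_*\le E(Wf^2)\le C$, and $8^{-J}\le1/N\le\mu\mathcal R$. This proves (a).

For (b), use $M\le2f_\perp^2+2\bar\phi^\top S\bar\phi$. Since $\operatorname{tr}S\le\sqrt{k_0}\|S\|_F$,
$$EM\le C\sqrt{k_0}\,\mathcal R\le C\mathcal R^2/\lambda.$$
Next, $\|\theta_*\|^2\le\mathcal E/\lambda$ gives $f_\perp^2\le C(1+\mathcal E/\lambda)\le C\mathcal R/\lambda$. Thus $Ef_\perp^4\le C\mathcal R^2/\lambda$. Together with (12) and (a), this bounds $EM^2$.

For (c), the map $\Psi:u\mapsto u^\top\bar\phi$ is a contraction, and
$$\Gamma\preceq2f_\perp\otimes f_\perp+2\Psi S\Psi^*.$$
Therefore $\|\Gamma\|_F\le2\mathcal E+2\|S\|_F$. ∎

### B.3 Selection

**Lemma 3.** *Assume (2). Let $\mathcal L$ be a finite set of maps with $\|\phi\|\le1$ and a common dimension at most $n^C$. With probability at least $1-|\mathcal L|^2e^{-B/8}$, the map selected in Section 2.3 has risk at most $\frac73\min_{\phi\in\mathcal L}\mathcal R(\phi)$.*

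*Proof.* Consider one round, and let $O=P_{\mathcal B}(Wf^2-2Zf)$. This quantity does not depend on $\phi$. By (2),
$$\hat C(\phi)-O=P_{\mathcal B}\{W(\hat f-f)(\hat f'-f)-\xi(\hat f+\hat f'-2f)\}+\lambda\hat\theta^\top\hat\theta'.$$
The normal equation $E(Wf_\perp\phi)=\lambda\theta_*$ cancels the linear terms in the conditional mean. Given the two fits, that mean is
$$\mathcal E(\phi)+\Delta^\top\Delta'.$$

Condition on initial blocks lying in the events of Lemma 2. By independence,
$$E(\Delta^\top\Delta')^2=\operatorname{tr}(SS')\le C\mu^2\mathcal R^2.$$
The variance given the fits has expectation at most
$$\frac CNE(MM'+M+M')\le C\mu\mathcal R^2.$$
Chebyshev's inequality now gives $|\hat C(\phi)-O-\mathcal E(\phi)|\le\mathcal R(\phi)/4$, with unconditional probability at least $7/8$ for large $n$.

For a fixed pair of candidates, both inequalities hold in a given round with probability at least $3/4$. The dimensions are equal, so differences of $\mathcal E$ are differences of $\mathcal R$. By Hoeffding's inequality and a union bound, with the stated probability all pairs satisfy
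$$|D(\phi,\phi')-\mathcal R(\phi)+\mathcal R(\phi')|\le\{\mathcal R(\phi)+\mathcal R(\phi')\}/4.$$

Let $\phi_*$ minimize $\mathcal R$. Then $\max_{\phi'}D(\phi_*,\phi')\le\mathcal R(\phi_*)/2$. The selected map $\hat\phi$ therefore satisfies
$$\tfrac34\mathcal R(\hat\phi)-\tfrac54\mathcal R(\phi_*)\le D(\hat\phi,\phi_*)\le\tfrac12\mathcal R(\phi_*),$$
which is the claim. ∎

## References

[1] X. Du, Y. Fan, J. Lv, T. Sun and P. Vossler. Dimension-free average treatment effect inference with deep neural networks. arXiv:2112.01574, 2021.

[2] B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47, 2019.

[3] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.

[4] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49, 2021.

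[5] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

[6] M. Farrell, T. Liang and S. Misra. Deep neural networks for estimation and inference. *Econometrica* 89, 2021.

[7] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

[8] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[9] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[10] L. Liu, R. Mukherjee, W. Newey and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[11] M. Kohler and A. Krzyżak. Analysis of the rate of convergence of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2210.01443, 2022.

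[12] W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[13] V. Chernozhukov, W. Newey and R. Singh. Automatic debiased machine learning of causal and structural effects. *Econometrica* 90, 2022.

[14] G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 2020.

[15] V. Temlyakov. Nonlinear Kolmogorov widths. *Math. Notes* 63, 1998.

[16] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 1963.

[17] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[18] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

[19] B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. *SIAM J. Comput.* 47, 2018.

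[20] P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[21] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[22] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.

[23] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
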